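# Optimal Strategy Selection under Differential Privacy in Current Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(\epsilon,\delta)$-matrix mechanism answers a workload of linear queries over $n$ cells by measuring a second set of queries, the strategy. The Eigen-Design algorithm of Li and Miklau selects a strategy in $O(n^4)$ time, with an approximation ratio that depends on the spectrum of the workload. We give a randomized algorithm with ratio $1+\eta$ on every workload. Given the workload's Gram matrix, it uses $n^{\gamma}\operatorname{polylog}(2/\eta)$ arithmetic operations for any fixed $\gamma>\max\{\omega,9/4\}$, where $\omega$ is the exponent of matrix multiplication. The bound involves no condition number, and its exponent matches every upper bound currently known for $\omega$. We also show that the worst-case ratio of Eigen-Design is $\Theta(n^{1/4})$.

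## 1 Introduction

Differential privacy [8] requires that query answers be perturbed, and for a batch of queries the accuracy depends heavily on how the perturbations are correlated. The matrix mechanism [18] makes this choice explicit. It adds independent noise to a set of *strategy* queries and recovers the *workload* $W$ by least squares. Every strategy gives the same privacy guarantee, so the remaining task is to find the most accurate one.

Li and Miklau [19] observed that the convex program for this task takes $O(n^8)$ time with standard solvers. Their Eigen-Design algorithm optimizes only the weights of the eigenvectors of $W^TW$, which takes $O(n^4)$ time. Their main theorem bounds its approximation ratio by $(n\sigma_1/\mathrm{svdb}(W))^{1/4}$. Here $\sigma_1\ge\dots\ge\sigma_n$ are the eigenvalues of $W^TW$, and $\mathrm{svdb}(W)=(\sum_i\sqrt{\sigma_i})^2/n$.

Later algorithms converge to the optimum [7, 25, 29], but their proven rates depend on the conditioning of the workload. Generic first-order bounds are polynomial in $1/\eta$. The best high-accuracy bound for arbitrary workloads that we can extract from the literature is $n^{\omega+1+o(1)}\operatorname{polylog}(1/\eta)$, obtained by applying a cutting-plane method [17] to the $n$ dual variables. An interior-point method with $\sqrt n$ steps would cost $n^{\omega+1/2}$ with one dense inversion per step, and $n^{5/2}$ even with one dense matrix-vector product per step. Our bound is below all three.

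**Theorem 1 (Main theorem).** *Fix $\gamma>\max\{\omega,9/4\}$. There are a constant $C$ and a randomized algorithm with the following property. Given $W^TW$ for any nonzero workload $W$ on $n$ cells, and $\eta\in(0,1]$, it uses $O(n^\gamma\log^C(2/\eta))$ arithmetic operations. With probability at least $1-\eta/n$, it returns a full-rank $n\times n$ strategy $A$ with*
$$\mathrm{Error}_A(W)\le(1+\eta)\,\mathrm{OptError}(W).$$

The bound $\omega<2.3714$ [1] allows $\gamma=2.372$. The recently announced bound $\omega\le9/4$ [24] allows every $\gamma>9/4$. In both cases, selecting a strategy has the same exponent as the inversion needed to use it. Our proof relies on neither bound.

Three ideas lead to this result.

- The optimal strategy is close to a short sum of resolvents, controlled by one weight per cell. One convex *local program* halves the duality gap of these weights.
- The local program lets each resolvent ignore part of an increase in a weight. As a result, a resolvent with normalized coefficient $w$ needs a spectral penalty of stiffness only about $\min\{w,n/w\}\le\sqrt n$. About $n^{1/4}$ accelerated steps then suffice.
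- The part of the penalty with stiffness $\lambda$ has gradients of rank about $n/\lambda^2$, so the frequent steps are cheap. The remaining work in each step is done in nearly quadratic time by sampling matrix entries.

Section 2 gives definitions. Section 3 presents the algorithm and proves its accuracy, and Section 4 bounds its cost. Section 5 determines the worst case of Eigen-Design. Sections 6 and 7 cover related work and open questions.

## 2 Background

We write $\circ$ for the entrywise product and $\preceq$ for the semidefinite order. The diagonal of a matrix $X$ is $\operatorname{diag}(X)$, and the diagonal matrix of a vector $v$ is $V=\operatorname{Diag}(v)$. Inequalities between vectors are entrywise, and a scalar added to a vector is added to each entry. We put $t_+=\max\{t,0\}$.

### 2.1 Workloads and the Matrix Mechanism

A database is a vector of $n$ cell counts. A workload is a matrix $W$ with $n$ columns and one row per query. Given a strategy $A$ of full column rank, the mechanism adds noise $WA^+z$ to the true answers. The entries of $z$ are independent Gaussians, scaled to the largest Euclidean column norm of $A$. This satisfies $(\epsilon,\delta)$-differential privacy, and the root mean square error is [18, 19]
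$$\mathrm{Error}_A(W)=c\,\sqrt{\max_i(A^TA)_{ii}\cdot\operatorname{tr}\big(W^TW(A^TA)^{-1}\big)},$$
where $c$ depends only on $\epsilon$, $\delta$ and the number of queries. Strategy selection never reads the data, so it has no effect on privacy.

### 2.2 Optimal Error

**Problem 1 (Strategy selection).** *For $G=W^TW$, approximate*
$$\mathrm{OPT}(G)=\inf\{\operatorname{tr}(GX^{-1}) : X\succ0,\ \operatorname{diag}(X)\le1\}.$$

Thus $\mathrm{OptError}(W)=c\sqrt{\mathrm{OPT}(G)}$, and a Cholesky factor of $X$ serves as the strategy. We use the standard dual bound (see, e.g., [7]).

**Proposition 1.** *For $v\ge0$, $\ \big(\operatorname{tr}(V^{1/2}GV^{1/2})^{1/2}\big)^2\le\mathrm{OPT}(G)\sum_iv_i$.*

*Proof.* The left side is the squared trace norm of $(G^{1/2}X^{-1/2})(X^{1/2}V^{1/2})$. By Cauchy–Schwarz it is at most $\operatorname{tr}(GX^{-1})\operatorname{tr}(VX)$ for every feasible $X$. ∎

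A unit coordinate vector $v$ gives $\mathrm{OPT}(G)\ge\max_iG_{ii}$. The all-ones vector gives the singular value bound $\mathrm{OPT}(G)\ge\mathrm{svdb}(W)$ [20].

### 2.3 Model of Computation

We count exact operations on real numbers. These include comparisons, scalar square roots, exponentials and logarithms, and uniform or Gaussian random draws. Fix $\omega_0$ and an integer $J\ge1$ with
$$\max\{\omega,9/4\}<\omega_0,\qquad \omega_0+1/(4J)<\gamma .$$
Constants may depend on $\omega_0$ and $J$. We use the following standard facts.

- **(F1)** Inversion and Cholesky factorization cost $O(n^{\omega_0})$. For $k\le n$, a matrix product with dimensions $n,n,k$ in any order costs $O(n^2k^{\omega_0-2})$. So does an orthonormal basis for the range of an $n\times k$ matrix [3, 13].
- **(F2)** If $\varphi$ is convex and $\varphi'$ is $\lambda$-Lipschitz, then $\operatorname{tr}\varphi(Y)$ is convex on symmetric matrices. Its gradient $\varphi'(Y)$ is $\lambda$-Lipschitz in Frobenius norm. Also, $0\preceq P\preceq I$ implies $0\preceq P\circ P\preceq I$ [2].
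- **(F3)** For symmetric $Y$ with $\|Y\|\le1$, the positive part $Y_+$ can be computed to error $\nu$ with $O(\log(2/\nu))$ products. Iterate $S\leftarrow S(3I-S^2)/2$ from $S=Y$ and return $(Y+YS)/2$.
- **(F4)** Let $\Omega$ be an $n\times k$ standard Gaussian matrix, and let $U$ be fixed with $k$ orthonormal columns. For $\nu\le 1/2$, we have $\|\Omega\|\,\|(U^T\Omega)^{-1}\|\le(n/\nu)^{O(1)}$ with probability at least $1-\nu$ [9].

## 3 An Algorithm for Optimal Strategy Selection

We first reduce Problem 1 to a choice of $n$ cell weights, and then show how to improve the weights.

### 3.1 Optimal Cell Weighting

**Problem 2 (Cell weighting).** *We are given $B\ge2$, positive definite $n\times n$ matrices $K_1,\dots,K_L$, and coefficients $a_\ell\in[1/B,B]$. Put*
$$R_\ell(v)=(K_\ell+V)^{-1},\qquad X(v)=\sum_\ell a_\ell R_\ell(v),\qquad s(v)=1-\operatorname{diag}(X(v)).$$
*Find $v>0$ with $s(v)\ge0$ and $\langle v,s(v)\rangle\le1/B$.*

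**Theorem 2.** *Problem 2 can be solved with probability at least $1-1/B$ in $n^{\omega_0+1/(4J)}(2L\log(2nB))^{O(1)}$ operations.*

*Proof of Theorem 1 from Theorem 2.* Scale $G_0=W^TW$ so that its largest diagonal entry is $1$. Then $\mathrm{OPT}(G_0)\ge1$. Put $\alpha=\eta/10$ and $G=G_0+(\alpha^2/n)I$. Replacing a feasible $X$ by $(1-\alpha)X+\alpha I$ shows that
$$\mathrm{OPT}(G)\le\frac{\mathrm{OPT}(G_0)}{1-\alpha}+\alpha\le(1+3\alpha)\,\mathrm{OPT}(G_0).\tag{1}$$

We approximate the square root by the trapezoidal rule [27]. Let $h=1/\ln(1/\alpha)$ and $B_0=25n^2/\alpha^3$. For integers $\ell$ with $|\ell|h\le\ln B_0$, put $a_\ell=2he^{\ell h}/\pi$ and $K_\ell=e^{2\ell h}G^{-1}$. There are $L=O(\log^2(n/\alpha))$ terms. Define
$$\chi(t)=\sum_\ell\frac{a_\ell\,t}{t+e^{2\ell h}}=\sqrt t\cdot\frac h\pi\sum_\ell\operatorname{sech}\big(\ell h-\tfrac12\ln t\big).$$
If the sum ran over all integers, then by Poisson summation the factor after $\sqrt t$ would differ from $1$ by at most $2\sum_{k\ge1}\operatorname{sech}(\pi^2k/h)\le\alpha/2$. For $t\in[1/B_0,B_0]$, the omitted terms contribute at most $2/\sqrt{B_0}\le\alpha/2$. Hence $\chi(t)\le(1+\alpha)\sqrt t$ for all $t>0$, and $\chi(t)\ge(1-\alpha)\sqrt t$ on $[1/B_0,B_0]$.

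Solve Problem 2 with $B=B_0^2$, and add $\alpha/n$ to every weight. This decreases $X(v)$, so $X=X(v)$ is feasible for Problem 1. Moreover,
$$\langle v,s(v)\rangle=\sum_iv_i-\sum_\ell a_\ell\big(n-\operatorname{tr}K_\ell R_\ell(v)\big)$$
increases by at most $\alpha$, so it is now at most $2\alpha$.

Let $S=V^{1/2}GV^{1/2}$ and $\phi=\operatorname{tr}S^{1/2}$. Then $V^{1/2}XV^{1/2}=\chi(S)$, and therefore
$$\sum_iv_i\le2\alpha+(1+\alpha)\phi.\tag{2}$$
This gives $\operatorname{tr}S\le2\sum_iv_i\le2+4\sqrt{n\operatorname{tr}S}$, so $\operatorname{tr}S\le25n$. Also $S\succeq(\alpha^3/n^2)I$. The spectrum of $S$ thus lies in $[1/B_0,B_0]$, and
$$1\le\operatorname{tr}(G_0X^{-1})\le\operatorname{tr}(GX^{-1})=\operatorname{tr}\big(S\chi(S)^{-1}\big)\le\phi/(1-\alpha).$$
In particular $\phi\ge1/2$, so (2) and Proposition 1 give $\phi\le(1+5\alpha)\mathrm{OPT}(G)$. With (1),
$$\operatorname{tr}(G_0X^{-1})\le\frac{(1+5\alpha)(1+3\alpha)}{1-\alpha}\,\mathrm{OPT}(G_0)\le(1+\eta)^2\,\mathrm{OPT}(G_0).$$
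Return a Cholesky factor of $X$. The strict inequality $\omega_0+1/(4J)<\gamma$ absorbs all powers of $\log n$. ∎

The rest of Sections 3 and 4 proves Theorem 2. From now on, $\tilde O$ hides powers of $L$ and $\log(nB)$. A quantity is *polynomial* if it is at most $(nLB)^{O(1)}$. An error is *negligible* if it can be made smaller than any chosen inverse polynomial within the stated cost.

### 3.2 The Local Program

Put
$$\tau=\frac1{4(L+1)},\qquad\Gamma=\frac{50n}\tau .$$
Let $\sigma$ be the largest of $1/2,1/4,\dots$ that satisfies $\sigma\ln(2+2\Gamma/\sigma)\le\tau/4$. Then $1/\sigma=\tilde O(1)$.

**Definition 1.** *Weights $v>0$ are **centered at $\mu$** if $g=v\circ s(v)/\mu$ satisfies $g\ge1$ and $\|g\|_1\le\Gamma$.*

This is a wide neighborhood of the kind used in interior-point methods [28]. Fix weights centered at $\mu$. We seek a vector $x=1+u$ such that $v\circ x$ is centered at $\mu/2$.

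**Local coordinates.** Put $w_\ell=a_\ell/\mu$. Factor $P_\ell=V^{1/2}R_\ell(v)V^{1/2}\preceq I$ as $C_\ell^TC_\ell$, and let $p_\ell=\operatorname{diag}(P_\ell)$. Define the adjoint pair of maps
$$E_\ell(u)=C_\ell\operatorname{Diag}(u)C_\ell^T,\qquad E_\ell^*(Y)=\operatorname{diag}(C_\ell^TYC_\ell).$$
Both preserve order, and $E_\ell(1)\preceq I$. For $u>-1$,
$$V^{1/2}R_\ell(v\circ x)V^{1/2}=C_\ell^T(I+E_\ell(u))^{-1}C_\ell\preceq\operatorname{Diag}(1+u)^{-1}.\tag{3}$$
The new slack, measured in the old units, is therefore
$$g^+(x):=v\circ s(v\circ x)/\mu=g+\sum_\ell w_\ell E_\ell^*\big(I-(I+E_\ell(u))^{-1}\big).\tag{4}$$

Call term $\ell$ *light* if $w_\ell\le\sqrt n$, and *heavy* otherwise. Put $\Lambda_\ell=(100/\tau)\min\{w_\ell,n/w_\ell\}$.

**Spectral penalties.** Let $\varphi_0(t)=-t-\ln(1-t)$ on $[-4,7/8]$. Extend it to a continuously differentiable function with second derivative $1$ outside this interval. Then $1/25\le\varphi_0''\le64$.

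Put $b=(25\sqrt n/\tau)^{1/J}$ and $\lambda_j=64b^j$ for $0\le j\le J$. For $1\le j\le J$, define
$$\rho_j=\frac{11}4+\frac j{16J},\qquad\varphi_j(t)=\frac{\lambda_j}2\big(|t+2|-\rho_j\big)_+^2 .$$
These functions vanish on $[-4,3/4]$. Let $J_\ell$ be the least $j\ge1$ with $\lambda_j\ge16\Lambda_\ell$. The choice of $b$ ensures $J_\ell\le J$. Term $\ell$ uses the penalty $\varphi^{(\ell)}=\sum_{j=0}^{J_\ell}\varphi_j$.

**Cell penalties.** Define
$$\beta(t)=(1+t)\ln(1+t)-t,\qquad\psi(t)=\sigma\big(e^{t_+/\sigma}-1\big)-t_+ .$$
On a vector, $\beta$ and $\psi$ denote sums over the entries, while $\psi'$ and $\ln$ act entrywise.

The variables of the program are symmetric matrices $Y_\ell$ and vectors $y_\ell\ge0$. The matrix $Y_\ell$ stands in for the nonlinear expression in (4). Put
$$z_\ell=w_\ell E_\ell^*(Y_\ell)-y_\ell,\qquad r=g+\sum_\ell z_\ell,\qquad d_\ell=\tfrac34w_\ell p_\ell-\tau,$$
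$$Q(Y,y)=\frac{\|r-4\|_2^2}{2\tau}+\psi(\tau-r)+\sum_{\ell\text{ light}}\psi(z_\ell-d_\ell)+\sum_\ell\Big(\tfrac34\|y_\ell\|_1+\sigma\beta(y_\ell)\Big).$$

**Problem 3 (Local program).** *Minimize $\Psi(Y,y)=Q(Y,y)+\sum_\ell w_\ell\operatorname{tr}\varphi^{(\ell)}(Y_\ell)$.*

Every summand is convex and nonnegative, and $\Psi$ is strictly convex and coercive. With any pair $(Y,y)$ we associate
$$c_0=\psi'(\tau-r),\qquad c_\ell=\begin{cases}\psi'(z_\ell-d_\ell)&\ell\text{ light},\\0&\ell\text{ heavy},\end{cases}\qquad u=\frac{4-r}\tau+c_0,\qquad u_\ell=u-c_\ell.\tag{5}$$
The vector $c_\ell\ge0$ is the part of the step that term $\ell$ ignores.

Tuples $Y$ carry the norm $\|Y\|^2=\sum_\ell w_\ell\|Y_\ell\|_F^2$. The derivative of $Q$ with respect to $z_\ell$ is $-u_\ell$, so in this norm
$$\nabla_{Y_\ell}Q=-E_\ell(u_\ell),\qquad\nabla_{y_\ell}Q=u_\ell+\tfrac34+\sigma\ln(1+y_\ell).\tag{6}$$

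**Proposition 2.** *(a) There is $y\ge0$ with $\Psi(0,y)\le\Gamma$.*

*(b) If $Q(Y,y)\le T$, then $\sum_\ell\|y_\ell\|_1\le2T$ and $\sum_{\ell\ge0}\|c_\ell\|_1\le2T/\sigma+(L+1)n$. Every entry of these vectors is at most $1+2T/\sigma$.*

*Proof.* (a) Take $y_\ell=(g-\tau)/L\ge\tau$. Then $r=\tau$ and all $\psi$ terms vanish. Since $\beta(t)\le t\ln(1+t)$, the value is at most $8n/\tau+\frac34\Gamma+\frac\tau4\Gamma\le\Gamma$.

(b) The bounds on $y$ follow from the term $\frac34\|y_\ell\|_1$. If $c=\psi'(t)$, then $\psi(t)=\sigma(c-\ln(1+c))\ge\sigma(c-1)/2$, which gives the bounds on $c$. ∎

### 3.3 The Resolvent-Design Algorithm

> **Program 1: The Resolvent-Design Algorithm**
>
> **Input:** $W^TW$ and $\eta$. **Output:** a strategy $A$.
>
> 1. Form $\alpha$, $K_\ell$, $a_\ell$ and $B$ as in Section 3.1.
> 2. Set $\mu=\sum_\ell a_\ell$, and set $v_i=2\mu$ for all $i$.
> 3. While $\Gamma\mu>1/B$: solve Problem 3 to negligible error, compute $u$ from (5), and set $v\leftarrow v\circ(1+u)$ and $\mu\leftarrow\mu/2$.
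> 4. Return $A$ with $A^TA=X(v+\alpha/n)$.

Steps 2 and 3 apply to any instance of Problem 2. The initial weights are centered, because $R_\ell(v)\preceq V^{-1}$ gives $1\le g\le2$. Step 3 runs $\tilde O(1)$ times, and every $w_\ell$ and $1/w_\ell$ stays polynomial. If the weights remain centered, then at the end they solve Problem 2.

### 3.4 Analysis of the Resolvent-Design Algorithm

**Theorem 3 (Gap reduction).** *Let $(Y,y)$ minimize $\Psi$, and let $x=1+u$. Then*
$$x\ge\tfrac15,\qquad x\circ g^+(x)\ge\tfrac35,\qquad\langle x,g^+(x)\rangle\le\tfrac7{15}\Gamma.$$
*In particular, $v\circ x$ is centered at $\mu/2$.*

*Proof.* **Optimality conditions.** By Proposition 2 and the choice of $\sigma$, every entry $t$ of $y$ or $c$ satisfies $\sigma\ln(1+t)\le\tau/4\le1/32$. From (5) and (6) we obtain:

- (i) $E_\ell(u_\ell)=(\varphi^{(\ell)})'(Y_\ell)$.
- (ii) $u_\ell\ge-4/5$, and $u_\ell\le-3/4$ wherever $y_\ell>0$.
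- (iii) $r\ge3\tau/4$, and $r\le\tau$ wherever $c_0>0$.
- (iv) For light $\ell$, $z_\ell\le d_\ell+\tau/4$, and $z_\ell\ge d_\ell$ wherever $c_\ell>0$.

By (ii), $x\ge1/5$ and $c_\ell\le x$ for $\ell\ge1$.

By (i), the matrices $Y_\ell$ and $E_\ell(u_\ell)$ have common eigenvectors, with paired eigenvalues $t$ and $e=(\varphi^{(\ell)})'(t)$. Each pair has $te\ge0$. By (ii), $e\ge-4/5$, so $t\ge-4$.

**The vector $r$.** If $r_i\ge3$, then $x_ir_i\ge3/5$. Otherwise $u_i\ge1/\tau$ by (5), and (iii) gives $x_ir_i\ge3/4$.

Where $c_0$ vanishes, $x_ir_i=x_i(4+\tau-\tau x_i)\le5/\tau$. Elsewhere $x_ir_i\le\tau x_i$. Thus
$$x\circ r\ge\tfrac35,\qquad\langle x,r\rangle\le\Gamma/10+\tau\|x\|_1.\tag{7}$$

**A budget for the step.** Define the nonnegative quantities
$$S_\ell=w_\ell\operatorname{tr}\big(Y_\ell E_\ell(u_\ell)\big)+\tfrac34\|y_\ell\|_1+\tfrac34w_\ell\langle p_\ell,c_\ell\rangle.$$
By (ii) and (iv),
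$$\langle z_\ell,u\rangle=w_\ell\operatorname{tr}\big(Y_\ell E_\ell(u_\ell)\big)-\langle y_\ell,u_\ell\rangle+\langle z_\ell,c_\ell\rangle\ge S_\ell-\tau\|x\|_1.$$
Centering gives $\langle g,u\rangle\ge\|x\|_1-\Gamma$, and $r>0$ gives $\langle r,u\rangle\le\langle r,x\rangle$. Take the inner product of $r=g+\sum_\ell z_\ell$ with $u$. Using (7) and $(L+1)\tau=1/4$, we find
$$\tfrac34\|x\|_1+\sum_\ell S_\ell\le\tfrac{11}{10}\Gamma.\tag{8}$$

**The penalties are stiff enough.** We claim that $Y_\ell\preceq\frac78I$. Suppose that some eigenvalue $t$ exceeds $7/8$. Its partner then satisfies $e>\lambda_{J_\ell}/16\ge\Lambda_\ell$.

If $\ell$ is heavy, then $\Lambda_\ell=2\Gamma/w_\ell$. Hence $S_\ell\ge w_\ell te>\frac74\Gamma$, contrary to (8).

Now let $\ell$ be light. Every pair with $t\le3/4$ satisfies $1-t=1/(1+e)$, and every other pair has $3/4-t<0$. Hence
$$\tfrac34I-Y_\ell\preceq(I+E_\ell(u_\ell))^{-1}.$$
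Consider a cell with $(u_\ell)_i>0$. There $(y_\ell)_i=0$ by (ii), so (iv) and (3) give
$$\tfrac34\tau\le w_\ell E_\ell^*\big(\tfrac34I-Y_\ell\big)_i\le\frac{w_\ell}{1+(u_\ell)_i}.$$
Thus $u_\ell\le4w_\ell/(3\tau)\le\Lambda_\ell$ in every cell, and $E_\ell(u_\ell)\preceq\Lambda_\ell I$. This contradicts $e>\Lambda_\ell$ and proves the claim.

Every pair therefore has $t\in[-4,7/8]$. On this interval $e\ge t/(1-t)$, with equality when $t\le3/4$. It follows that
$$t\le1-\frac1{1+e},\qquad(1-t)e-t\le\tfrac13te.\tag{9}$$
For the second inequality, the left side is zero when $t\le3/4$, and $1-t\le t/3$ otherwise.

**The new slack.** Put $\Delta_\ell=I-(I+E_\ell(u))^{-1}-Y_\ell$. Since $E_\ell(u)\succeq E_\ell(u_\ell)$, the first part of (9) gives $\Delta_\ell\succeq0$. By (4),
$$g^+(x)=r+\sum_\ell\big(y_\ell+w_\ell E_\ell^*(\Delta_\ell)\big)\ge r.$$
With (7), this proves $x\circ g^+(x)\ge3/5$.

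Since $E_\ell(x)\preceq I+E_\ell(u)$,
$$\begin{aligned}\langle x,E_\ell^*(\Delta_\ell)\rangle&\le\operatorname{tr}\big((I+E_\ell(u))\Delta_\ell\big)\\&=\operatorname{tr}\big((I-Y_\ell)E_\ell(u_\ell)-Y_\ell\big)+\langle c_\ell,E_\ell^*(I-Y_\ell)\rangle.\end{aligned}$$
Applying (9), and then (ii) and (iv), we get
$$\begin{aligned}\langle x,y_\ell+w_\ell E_\ell^*(\Delta_\ell)\rangle&\le\langle1+u_\ell,y_\ell\rangle+\tfrac13w_\ell\operatorname{tr}\big(Y_\ell E_\ell(u_\ell)\big)+\langle c_\ell,w_\ell p_\ell-z_\ell\rangle\\&\le\tfrac13S_\ell+\tau\|x\|_1.\end{aligned}$$
Summing over $\ell$ and using (7) and (8),
$$\langle x,g^+(x)\rangle\le\frac\Gamma{10}+\frac13\Big(\frac34\|x\|_1+\sum_\ell S_\ell\Big)\le\frac7{15}\Gamma.\qquad∎$$

**Approximate solutions suffice.** Consider the convex set $\{\Psi\le2\Gamma\}$. By Proposition 2, $\Psi$ is strongly convex there with modulus $\min\{1/25,\sigma/(1+4\Gamma)\}$. The map $(Y,y)\mapsto u$ has a polynomial Lipschitz constant there, because $\psi''\le(1+\psi')/\sigma$. By (3) and (4), the map $x\mapsto x\circ g^+(x)$ also has a polynomial Lipschitz constant on polynomially bounded $x\ge1/6$. The inequalities $3/5>1/2$ and $7/15<1/2$ are strict, so a negligible error in the value of $\Psi$ still gives centered weights.

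## 4 Complexity and Optimizations

We now solve Problem 3 to negligible error in $\tilde O(n^{\omega_0+1/(4J)})$ operations. We remove the spectral penalties one level at a time, so that the expensive gradients are evaluated rarely.

### 4.1 Separating the Penalties

Let $\bar Q(Y)=\min_{y\ge0}Q(Y,y)$, which is finite, convex and nonnegative. Define
$$f_0(Y)=\sum_\ell w_\ell\operatorname{tr}\varphi_0(Y_\ell)-\frac{\|Y\|^2}{50},\qquad f_j(Y)=\sum_{\ell:\,J_\ell\ge j}w_\ell\operatorname{tr}\varphi_j(Y_\ell)\quad(j\ge1).$$
By (F2), each $f_j$ is convex and nonnegative, with a $\lambda_j$-Lipschitz gradient. Put $m_j=1/25+\sum_{i<j}\lambda_i$ and $T_j=12^j\Gamma=\tilde O(n)$.

**Definition 2.** *For $0\le j\le J+1$, a **level-$j$ problem** is the minimization of $\Theta=q+\sum_{i=j}^Jf_i+\bar Q$, given a point $Y^0$ with $\Theta(Y^0)\le T_j$. Here $q$ is a quadratic with Hessian $m_jI$ such that*
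$$q(Y)\ge2^{-j}\|Y\|^2/50+\sum_{i<j}f_i(Y)\quad\text{for all }Y.$$

By Proposition 2(a), Problem 3 is a level-$0$ problem with $q=\|Y\|^2/50$ and $Y^0=0$.

The next proposition uses Nesterov's accelerated method [22] with inexact steps [26]. We include the argument because we need bounds at every iterate.

**Proposition 3.** *For $j\le J$, a level-$j$ problem can be solved to negligible error in $\tilde O(\sqrt{1+\lambda_j/m_j})$ steps. Each step evaluates $\nabla f_j$ at one point $\hat Y$ and solves one level-$(j+1)$ problem, both to negligible error. The norm of $\hat Y$ is polynomial, and $f_{j-1}(\hat Y)\le20T_j$ if $j\ge2$.*

*Proof.* Write $\lambda,m,T$ for $\lambda_j,m_j,T_j$, and put $\theta=\sqrt{m/(\lambda+m)}$. Starting from $Z^0=Y^0$, define
$$\hat Y^k=\frac{Y^k+\theta Z^k}{1+\theta},\qquad Z^{k+1}=Y^k+\frac{Y^{k+1}-Y^k}\theta .$$
Here $Y^{k+1}$ minimizes, to additive error $\nu$, the model
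$$\mathcal M_k(Y)=\Theta(Y)-f_j(Y)+f_j(\hat Y^k)+\langle\nabla f_j(\hat Y^k),Y-\hat Y^k\rangle+\tfrac\lambda2\|Y-\hat Y^k\|^2 .$$
The model is $(\lambda+m)$-strongly convex and satisfies $\Theta\le\mathcal M_k\le\Theta+\frac\lambda2\|\cdot-\hat Y^k\|^2$.

Let $Y^*$ minimize $\Theta$, with value $\Theta^*$, and put
$$\mathcal E_k=\Theta(Y^k)-\Theta^*+\tfrac m2\|Z^k-Y^*\|^2.$$
For $Y'=(1-\theta)Y^k+\theta Y^*$, strong convexity and convexity of the squared norm give
$$\Theta(Y')-\Theta^*\le(1-\theta)\big(\Theta(Y^k)-\Theta^*\big)-\tfrac m2\theta(1-\theta)\|Y^k-Y^*\|^2,$$
$$\tfrac\lambda2\|Y'-\hat Y^k\|^2=\tfrac m2(1-\theta^2)\Big\|\frac{\theta Y^k+Z^k}{1+\theta}-Y^*\Big\|^2\le\tfrac m2(1-\theta)\big(\theta\|Y^k-Y^*\|^2+\|Z^k-Y^*\|^2\big).$$
Hence $\mathcal M_k(Y')-\Theta^*\le(1-\theta)\mathcal E_k$. If $Y^+$ is the exact minimizer of $\mathcal M_k$, then
$$\Theta(Y^{k+1})-\Theta^*+\tfrac{\lambda+m}2\|Y^+-Y'\|^2\le(1-\theta)\mathcal E_k+\nu,\qquad\tfrac{\lambda+m}2\|Y^{k+1}-Y^+\|^2\le\nu .$$
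Since $Y^{k+1}-Y'=\theta(Z^{k+1}-Y^*)$, the triangle inequality gives $\sqrt{\mathcal E_{k+1}}\le(1-\theta/2)\sqrt{\mathcal E_k}+2\sqrt\nu$. Also $\mathcal E_0\le2T$, so
$$\sqrt{\mathcal E_k}\le(1-\theta/2)^k\sqrt{2T}+4\sqrt\nu/\theta .$$
For negligible $\nu$, this proves the step count and shows that $\mathcal E_k\le3T$ throughout.

It follows that $\Theta(Y^k)\le4T$ and
$$\tfrac\lambda2\|\hat Y^k-Y^k\|^2\le\tfrac m2\|Z^k-Y^k\|^2\le2\mathcal E_k\le6T.$$
Thus $\mathcal M_k(Y^k)\le10T$, and $\|\hat Y^k\|$ is polynomial by the lower bound on $q$. For $j\ge2$, the function $f_{j-1}\le\Theta$ is $\lambda_{j-1}/2$ times a squared distance to a convex set. Therefore
$$f_{j-1}(\hat Y^k)\le2f_{j-1}(Y^k)+\lambda_{j-1}\|\hat Y^k-Y^k\|^2\le20T.$$

Finally, suppose the computed gradient has a negligible error $D$. We pass down the objective $\mathcal M_k(Y)+\langle D,Y-\hat Y^k\rangle+1$ with starting point $Y^k$. Its starting value is at most $12T$. Also
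$$1+\langle D,Y-\hat Y^k\rangle+2^{-j-1}\|Y\|^2/50\ge0\quad\text{for all }Y,$$
so it is a level-$(j+1)$ problem. By strong convexity, a solution with error $\nu'$ minimizes $\mathcal M_k$ to error $2\nu'+2\|D\|^2/(\lambda+m)$, which is negligible. ∎

**Representation.** The algorithm needs only the minimizer of each quadratic $q$, and this is a linear combination of earlier tuples. We store each block of a tuple as $F+E_\ell(a)$, where $F$ is an explicit matrix and $a$ is a vector. We also store $E_\ell^*(F)$.

Linear combinations then cost $O(n^2)$ per block. So does applying $E_\ell^*$, since $E_\ell^*(E_\ell(a))=(P_\ell\circ P_\ell)a$. Multiplying a block by an $n\times k$ matrix costs $O(n^2k^{\omega_0-2})$. The same cost converts a factored matrix of rank $k$ into this representation.

### 4.2 Low-Rank Gradients

**Proposition 4.** *At the points $\hat Y$ of Proposition 3, $\nabla f_j$ can be computed with negligible error and negligible failure probability. The cost is $\tilde O(n^{\omega_0})$ for $j\le1$, and $\tilde O(n^{\omega_0}\lambda_{j-1}^{-1/2})$ for $j\ge2$.*

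*Proof.* We have $\varphi_0'(t)=t-\bar t+\bar t/(1-\bar t)$, where $\bar t=t-(t-\frac78)_++(-4-t)_+$. For $j\ge1$ we have $\varphi_j'(t)=\lambda_j\operatorname{soft}(t+2)$, where $\operatorname{soft}(t)=(t-\rho_j)_+-(-t-\rho_j)_+$. By (F1) and (F3), any of these gradients can be computed in $\tilde O(n^{\omega_0})$ operations.

Now let $j\ge2$. Consider a term with $J_\ell\ge j$, and put $S=\hat Y_\ell+2I$ and $\rho'=\rho_j-1/(32J)$. Each eigenvalue of $S$ with modulus above $\rho'$ contributes at least $w_\ell\lambda_{j-1}/(2(32J)^2)$ to $f_{j-1}(\hat Y)\le20T_j$. Minimality of $J_\ell$ gives $\lambda_{j-1}<16\Lambda_\ell\le1600w_\ell/\tau$. The number of such eigenvalues is therefore at most a known positive integer
$$k=\tilde O(n/\lambda_{j-1}^2).$$
Rounding up is harmless, because $\lambda_{j-1}=\tilde O(\sqrt n)$. If $k\ge n$, the dense computation already meets the claimed bound.

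Otherwise we use subspace iteration [11]. Draw an $n\times k$ Gaussian matrix $\Omega$, and let $\Pi$ project onto the range of $S^p\Omega$. Let $U_k$ contain $k$ eigenvectors of largest eigenvalue modulus, and let $U$ contain those with modulus above $\rho_j$. If $a$ is a unit vector with $\Pi a=0$, then $a^TS^p\Omega=0$. Splitting this identity along $U_k$ and its complement gives
$$\rho_j^p\|U^Ta\|\le\|U_k^TS^pa\|\le(\rho')^p\,\|\Omega\|\,\|(U_k^T\Omega)^{-1}\|.$$
By (F4), some $p=\tilde O(1)$ makes $\nu=\|(I-\Pi)U\|$ negligible, except with negligible probability.

Write $S_1=UU^TS$ and $S_2=S-S_1$, and put $S_2'=(I-UU^T)\Pi S_2\Pi(I-UU^T)$. Since $S_2U=0$, we have $\|\Pi S\Pi-S_1-S_2'\|\le4\nu\|S\|$. The matrices $S_1$ and $S_2'$ act on orthogonal subspaces, and $\|S_2'\|\le\rho_j$. Hence $\operatorname{soft}(S_1+S_2')=\operatorname{soft}(S)$. By (F2), $\operatorname{soft}(\Pi S\Pi)$ is negligibly close to $\operatorname{soft}(S)$.

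We compute $\operatorname{soft}(\Pi S\Pi)$ in factored form by applying (F3) in an orthonormal basis for the range of $\Pi$. The total cost is
$$\tilde O(n^2k^{\omega_0-2})=\tilde O\big(n^{\omega_0}\lambda_{j-1}^{-2(\omega_0-2)}\big),$$
and $2(\omega_0-2)\ge1/2$. ∎

### 4.3 The Innermost Problem

At level $J+1$ no spectral penalty remains. We solve this level by a variance-reduced coordinate method. Sampling from the difference of two iterates, and bounding the variance by Euclidean column norms, are ideas of Carmon, Jin, Sidford and Tian [4, 5]. We prove the form needed here.

**Proposition 5.** *Let $M$ be an explicit $N\times N$ matrix with $\xi^TM\xi\ge0$ for all $\xi$, whose columns have Euclidean norm at most $\kappa$. Let $0<\sigma\le1\le\kappa$. Suppose that $\xi^*\ge0$ satisfies*
$$s^*:=M\xi^*+a+\sigma\ln(1+\xi^*)\ge0,\qquad\langle\xi^*,s^*\rangle=0,\tag{10}$$
*and that a bound $N_1\ge\max\{3,N+\|\xi^*\|_1\}$ is given. Then, for $0<\nu\le 1/2$, a vector $\xi\ge0$ with $\|\xi-\xi^*\|_\infty\le\nu$ can be found with probability $1-\nu$ in $(\kappa N_1/\sigma)^2\operatorname{polylog}(N_1/\nu)$ operations.*

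*Proof.* Work with $\zeta=1+\xi$, starting from $\zeta=1$. Put
$$D=100N_1\ln N_1,\qquad h=\frac\sigma{1000\kappa^2D},\qquad\vartheta=\frac{h\sigma}D.$$
An *epoch* saves its starting point $\zeta^0$, computes $a^0=M(\zeta^0-1)+a$, and repeats the following $\lceil4/\vartheta\rceil$ times.

1. Choose $i$ with probability $\zeta_i/D$. With the remaining probability, do nothing in this step.
2. Independently choose $k$ with probability proportional to $|\zeta_k-\zeta^0_k|$, and put
$$\hat g=a_i^0+\operatorname{sign}(\zeta_k-\zeta_k^0)\,\|\zeta-\zeta^0\|_1M_{ik}+\sigma\ln\zeta_i.$$
If $\zeta=\zeta^0$, omit the middle term.
3. Set $\zeta_i\leftarrow\max\{1,\zeta_ie^{-h\hat g/\zeta_i}\}$. Abort the run if $\|\zeta\|_1>D$.

With binary trees of partial sums, a step costs $O(\log N_1)$. An epoch therefore costs $(\kappa N_1/\sigma)^2\operatorname{polylog}N_1$.

**Potential.** Put
$$\Phi(\zeta)=\sum_i\Big(\zeta_i^*\ln\frac{\zeta_i^*}{\zeta_i}-\zeta_i^*+\zeta_i\Big),\qquad\Phi_{\rm sym}(\zeta)=\sum_i(\zeta_i-\zeta_i^*)\ln\frac{\zeta_i}{\zeta_i^*}\ge\Phi(\zeta).$$
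Since $\zeta,\zeta^*\ge1$, we have $\sum_i\ln^2(\zeta_i/\zeta_i^*)\le\Phi_{\rm sym}$. The $i$th term of $\Phi$ is at least $(\zeta_i-\zeta_i^*)^2/(2\max\{\zeta_i,\zeta_i^*\})$. So, before an abort, Cauchy–Schwarz gives
$$\|\zeta-\zeta^*\|_1^2\le4D\,\Phi(\zeta).\tag{11}$$

**One step.** To bound the new potential from above, we may replace $\hat g$ by $\tilde g=\hat g-s_i^*$. Indeed, $s_i^*>0$ forces $\zeta_i^*=1$, and the $i$th term of $\Phi$ is then increasing on $[1,\infty)$. We may next drop the maximum with $1$, since that term is decreasing on $(0,1]$. Explicitly,
$$\tilde g=\big(M(\zeta^0-\zeta^*)\big)_i+\operatorname{sign}(\zeta_k-\zeta_k^0)\,\|\zeta-\zeta^0\|_1M_{ik}+\sigma\ln(\zeta_i/\zeta_i^*).$$
Thus $|\tilde g|\le5\kappa D\le1/h$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, the potential increases by at most
$$\big(h(\zeta_i^*-\zeta_i)\tilde g+h^2\tilde g^2\big)/\zeta_i.$$

For fixed $i$, the mean of $\tilde g$ is $(M(\zeta-\zeta^*))_i+\sigma\ln(\zeta_i/\zeta_i^*)$. The column bound and (11) give
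$$\begin{aligned}\sum_i\mathbb E[\tilde g^2\mid i]&\le3\kappa^2\|\zeta^0-\zeta^*\|_1^2+3\kappa^2\|\zeta-\zeta^0\|_1^2+3\Phi_{\rm sym}(\zeta)\\&\le\kappa^2D\big(36\,\Phi(\zeta^0)+27\,\Phi_{\rm sym}(\zeta)\big).\end{aligned}$$
The probability $\zeta_i/D$ cancels the denominator $\zeta_i$. Since the quadratic form of $M$ is nonnegative, the expected increase of $\Phi$ is at most
$$-\vartheta\,\Phi_{\rm sym}(\zeta)+\frac\vartheta{1000}\big(36\,\Phi(\zeta^0)+27\,\Phi_{\rm sym}(\zeta)\big)\le-\frac\vartheta2\Phi(\zeta)+\frac\vartheta{25}\Phi(\zeta^0).\tag{12}$$

**Many steps.** If the potential is counted as zero after an abort, (12) shows that its expectation at the end of an epoch is at most $(e^{-2}+2/25)\Phi(\zeta^0)\le\Phi(\zeta^0)/2$. If it is instead frozen at an abort, its expectation is at most $2\Phi(\zeta^0)$.

At an abort, $\Phi(\zeta)\ge\|\zeta\|_1/2-\|\zeta^*\|_1\ge49N_1\ln N_1$. Initially $\Phi\le N_1\ln N_1$. Markov's inequality, summed over the epochs, bounds the probability of any abort by $4/49$.

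By (11) and Markov's inequality again, a run of $O(\log(D/\nu))$ epochs ends within $\nu$ of $\zeta^*$ with probability at least $3/4$. Let aborted runs return $\xi=0$, and take the entrywise median of $O(\log(1/\nu))$ independent runs. ∎

**Proposition 6.** *After $\tilde O(n^{\omega_0})$ preprocessing for the local program, each level-$(J+1)$ problem can be solved in $\tilde O(n^2)$ operations, with negligible error and failure probability. The solver also returns $y$ for which $Q(Y,y)-\bar Q(Y)$ is negligible.*

*Proof.* Write $m=m_{J+1}\ge\sqrt n$, and let $\bar Y$ minimize $q$. By Definition 2, $\|\bar Y\|$ is polynomial. We minimize $\frac m2\|Y-\bar Y\|^2+Q(Y,y)$ jointly in $(Y,y)$.

At the minimizer, $Q\le T_{J+1}$. Let $\xi$ collect $c_0$, the light $c_\ell$, and all $y_\ell$. Its dimension is $\tilde O(n)$, and by Proposition 2 so is its $\ell_1$ norm.

Put $H_0=\tau I$, $H_\ell=(w_\ell/m)P_\ell\circ P_\ell$, and $H=\sum_{\ell\ge0}H_\ell$. Set $y_0=0$. By (6), the minimizer satisfies
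$$Y_\ell=\bar Y_\ell+E_\ell(u-c_\ell)/m,\qquad z_\ell=w_\ell E_\ell^*(\bar Y_\ell)+H_\ell(u-c_\ell)-y_\ell.\tag{13}$$
By (5), $r=4-H_0(u-c_0)$. Substituting into $r=g+\sum_\ell z_\ell$ gives
$$Hu=4-g-\sum_{\ell\ge1}w_\ell E_\ell^*(\bar Y_\ell)+\sum_{\ell\ge0}(H_\ell c_\ell+y_\ell).\tag{14}$$
So $u$, $r$ and $z_\ell$ are affine functions of $\xi$.

The relation $c=\psi'(t)$ says that $c\ge0$ and $-t+\sigma\ln(1+c)\ge0$, with at least one equality. Together with the optimality condition for $y$ from (6), this is a system of the form (10). The blocks of $M\xi+a$ are
$$r-\tau\ \text{ for }c_0,\qquad d_\ell-z_\ell\ \text{ for }c_\ell,\qquad u-c_\ell+\tfrac34\ \text{ for }y_\ell.$$

Let $u'=H^{-1}\sum_{\ell\ge0}(H_\ell c_\ell+y_\ell)$ be the linear part of $u$. Then $M\xi$ has block $y_\ell-H_\ell(u'-c_\ell)$ for $c_\ell$, and block $u'-c_\ell$ for $y_\ell$. Since $\sum_\ell y_\ell=\sum_\ell H_\ell(u'-c_\ell)$,
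$$\xi^TM\xi=\sum_{\ell\ge0}(u'-c_\ell)^TH_\ell(u'-c_\ell)\ge0.$$
We have $\|H^{-1}\|\le1/\tau$. By (F2), $\|H_\ell\|\le1$ for $\ell=0$ and for light $\ell$. Heavy terms enter $M$ only through $H^{-1}$, so $\|M\|=\tilde O(1)$.

The matrix $M$ does not depend on $\bar Y$, so we form it once. Each new vector $a$ costs $\tilde O(n^2)$. Proposition 5 finds $\xi$ in $\tilde O(n^2)$ operations, and (13) and (14) then give $(Y,y)$ in our representation, at negligible distance from the minimizer.

Within that distance, the arguments of $\psi$ change by less than $\sigma$, so the gradient of the objective stays polynomial. The joint error in value is therefore negligible, which implies both claims. ∎

### 4.4 Complexity Analysis

*Proof of Theorem 2.* Apply Proposition 3 recursively to Problem 3. Level $0$ takes $\tilde O(1)$ steps. Each call at a level $j\ge1$ takes $\tilde O(\sqrt b)$ steps, because $m_j\ge\lambda_{j-1}$. Since $J$ is constant, level $j$ takes $\tilde O(b^{j/2})$ steps in all, and inverse polynomial tolerances suffice at every level.

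By Proposition 4, the gradients of each level cost
$$\tilde O(\sqrt b\,n^{\omega_0})=\tilde O(n^{\omega_0+1/(4J)})$$
in total. There are $\tilde O(b^{J/2})=\tilde O(n^{1/4})$ innermost problems. By Proposition 6, these and all linear combinations cost $\tilde O(n^{9/4})$.

Each level returns its last iterate. The final $Y$ is thus the output of the last innermost call, which also supplies $y$. The pair $(Y,y)$ minimizes $\Psi$ to negligible error. By Section 3.4, the weights remain centered through all $\tilde O(1)$ rounds of Program 1.

Every randomized call uses fresh randomness, and its guarantee holds conditionally on the success of earlier calls. A union bound makes the failure probability at most $1/B$. ∎

## 5 Comparison with Eigen-Design

No better analysis of Eigen-Design could give the ratio in Theorem 1. We show this by determining its worst case.

Write $G=\sum_j\sigma_jq_jq_j^T$ with orthonormal $q_j$. Eigen-Design [19] chooses $u_j\ge0$ to minimize $\sum_{\sigma_j>0}\sigma_j/u_j$ subject to $\operatorname{diag}(\sum_ju_jq_jq_j^T)\le1$. It then adds single-cell queries until the diagonal of $A^TA$ is all ones. In this section we allow singular strategies whose rows span the workload, with a pseudo-inverse in the error formula. This does not change $\mathrm{OPT}$.

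**Proposition 7.** *The approximation ratio of Eigen-Design is at most $n^{1/4}$. For every $n=k^2+1$, there is a workload on which it is at least $n^{1/4}/\sqrt8$.*

*Proof.* Let $g_{\max}=\max_iG_{ii}$. Since $(G^{1/2})_{ii}\le\sqrt{G_{ii}}$, the weights $u_j=\sqrt{\sigma_j/g_{\max}}$ are feasible. By Proposition 1, their cost satisfies
$$\sqrt{g_{\max}}\operatorname{tr}G^{1/2}=\sqrt{n\,g_{\max}\,\mathrm{svdb}(W)}\le\sqrt n\,\mathrm{OPT}(G).$$
Adding queries cannot increase the cost. Taking square roots gives the upper bound.

For the lower bound, divide cells $2,\dots,n$ into $k$ groups of size $k$. The indicators of cell $1$ and of the groups span a space of dimension $k+1$. Choose an orthonormal basis $q_1,\dots,q_{k+1}$ of this space in which every vector has first entry $1/\sqrt{k+1}$. Let $W$ have rows $\sqrt{\sigma_j}\,q_j^T$, with distinct $\sigma_j\in[1,2]$.

Measuring the $k+1$ indicators has sensitivity $1$ and cost at most $2(1+k\cdot\frac1k)=4$. For Eigen-Design, the constraint at cell $1$ gives $\sum_{j\le k+1}u_j\le k+1$. Its output satisfies $A^TA\preceq I+\sum_ju_jq_jq_j^T$. Its cost is therefore at least
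$$\sum_{j\le k+1}\frac1{1+u_j}\ge\frac{k+1}2\ge\frac{\sqrt n}2.\qquad∎$$

## 6 Related Work

The matrix mechanism is due to Li, Hay, Rastogi, Miklau and McGregor [18]. Its optimality among broader classes of private mechanisms, and polynomial-time optimization of the noise, are studied in [10, 23]. Methods for structured workloads [12, 21] reach domains too large for an explicit Gram matrix. Our result concerns arbitrary explicit workloads.

The closest algorithms for Problem 1 are those of Yuan et al. [29] and Denisov et al. [7]. The first is a Newton-type method whose convergence constants depend on the spectrum of $G$. The second iterates on cell weights, using the fact that the optimal $X$ is the geometric mean of $G$ and $V^{-1}$. Our resolvent sum discretizes a classical integral formula for that mean. Rush [25] recently proved that the iteration converges globally, without a rate independent of the conditioning.

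Cohen, Lee and Song [6] solved linear programs in the matrix multiplication time then known, by maintaining an inverse under low-rank changes. General semidefinite solvers [14, 30] have larger exponents. Inverse maintenance does not transfer directly to our problem, because the Hessian contains $P\circ P$, and a low-rank change to $P$ can change $P\circ P$ by a matrix of high rank. Jiang, Natura and Weinstein [15] meet the same obstacle in sum-of-squares optimization. Program 1 avoids it by keeping these matrices fixed while the gap is halved.

The nesting in Section 4.1 is a form of accelerated gradient sliding [16], and Proposition 5 adapts [4, 5]. The contributions specific to this paper are the local program, its stiffness bound in Theorem 3, and the rank bound that makes the nested method cheap.

## 7 Conclusions and Future Work

For every workload, a strategy within a factor $1+\eta$ of optimal can be selected in $n^\gamma\operatorname{polylog}(2/\eta)$ operations, for any $\gamma>\max\{\omega,9/4\}$. This replaces a worst-case ratio of $\Theta(n^{1/4})$ at cost $O(n^4)$.

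The result is asymptotic. We count exact arithmetic operations and have not bounded the bit complexity. The power of the logarithm grows as $\gamma$ approaches its limit, and we make no claim about practical speed. If $\omega<9/4$, a new idea would be needed to match it. It also remains open whether the same running time is possible deterministically, or for the largest per-query variance.
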